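# A Short Proof of Consistency for Leave-$n_v$-Out Cross-Validation in High-Dimensional Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency theorem of Feng and Yu for Consistent Cross-Validation (CCV) is revisited. It is shown that the theorem is false as stated, already for the LASSO in Gaussian linear regression, because two restrictions on the construction sample size are missing. After adding them, we give a short proof of consistency for generalized linear models with arbitrary data-dependent candidate lists. The proof uses convexity, Hölder's inequality and Chernoff bounds. For linear regression with an optimal model of bounded size, no further rate or regularity assumption is added. The general case requires the additional conditions listed in the paper.

## 1 Introduction

When the number of variables $p$ is large relative to the sample size $n$, penalized likelihood methods produce a path of sparse models, from which one has to be chosen. Cross-validation fits each model on $n_c$ observations and evaluates it on the other $n_v=n-n_c$. For linear regression in fixed dimension, Shao (1993) proved that it finds the smallest correct model when $n_c\to\infty$ and $n_c/n\to0$. The reason, also central here, is that cross-validation then charges a price of order $1/n_c$ for each variable.

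Feng and Yu (2013) applied this idea to the active sets of a solution path and named the procedure CCV. Their Theorem 2 asserts its consistency for high-dimensional generalized linear models (GLM). The journal version (Feng and Yu, 2019, Theorem 1) adds a restriction on the number and size of the candidates. Both versions argue by reduction to a low-dimensional problem, and we know of no other proof. The 2013 argument uses Wilks' theorem, an expansion of each subsample estimator around the full-sample estimator, an average over all possible splits, and variance calculations from Shao (1993).

The tools we use instead are known. Union bounds over sparse models are standard for information criteria (Chen and Chen, 2008; Foygel and Drton, 2011; Fan and Tang, 2013). Localizing an estimator by convexity is classical (Hjort and Pollard, 1993). Overlapping splits are handled by the Hölder inequality of Finner (1992), in the manner of the read-$k$ tail bounds of Gavinsky et al. (2015); see also Pelekis et al. (2015). Related work treats cross-validation as a U-statistic (Fuchs et al., 2013; Celisse and Mary-Huard, 2015) and bounds incomplete U-statistics through the overlap of their subsamples (Maurer, 2022; Ke, 2026).

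This paper makes two contributions. (1) We show that both versions of the theorem are false, so no proof at the stated strength exists. (2) We prove a corrected theorem from one deterministic lemma and one concentration lemma. None of the four ingredients of the 2013 argument is needed, and both lemmas are proved in full.

Section 2 gives the setup and conditions. Section 3 presents the counterexamples, and Section 4 proves the corrected theorem. Section 5 compares its scope with the original claim. The Appendix contains the remaining proofs.

## 2 Model Setup and Conditions

### 2.1 Likelihood for GLM

Given the design $X$, which may be fixed or random, the responses $y_i$ are independent with densities $\exp\{y\theta_i-b(\theta_i)\}$ relative to a base measure. Here $\theta_i=x_i'\beta$, the natural parameter space is $\mathbb R$, and $\ddot b>0$. A fixed dispersion parameter is absorbed by rescaling $y$ and $b$. Put
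$$\mathcal O=\{j:\beta_j\ne0\},\qquad d_0=|\mathcal O|,\qquad \beta_*=\min_{j\in\mathcal O}|\beta_j|.$$

For a subsample $u\subset\{1,\dots,n\}$, define
$$g_u=\frac1{|u|}\sum_{i\in u}\{y_i-\dot b(\theta_i)\}x_i,\qquad 
D_u(v)=\frac1{|u|}\sum_{i\in u}\{b(\theta_i+x_i'v)-b(\theta_i)-\dot b(\theta_i)x_i'v\}.$$
The average negative log-likelihood at $\beta+v$, minus its value at $\beta$, is the convex function
$$\ell_u(v)=D_u(v)-g_u'v.$$
Its Hessian $H_u(v)=|u|^{-1}\sum_{i\in u}\ddot b(\theta_i+x_i'v)x_ix_i'$ does not involve the responses. The subscript $u$ is dropped for the full sample.

We write $\mathbb R^A$ for the vectors supported on $A$. A subscript $A$ denotes a subvector or principal submatrix, and $\|\cdot\|$ is the Euclidean or operator norm. Throughout, $p\to\infty$ with $n$, and $c,C$ are positive constants that may change from line to line.

### 2.2 Cross-Validation along a Path

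**Algorithm 1.** (CCV; Feng and Yu, 2013)

S1. From the full sample, form the list $\mathcal A$ of active sets on a penalized solution path.

S2. Draw $r$ construction sets $t$ of size $n_c$ uniformly, independently of each other and of the data. The complement $s$ of $t$ is the validation set. For $\alpha\in\mathcal A$, let $\beta+\hat v_{t,\alpha}$ be a maximum likelihood estimator (MLE) over $\mathbb R^\alpha$ based on $t$.

S3. With $\langle\cdot\rangle$ denoting the average over the $r$ splits, select a model $\hat\alpha\in\mathcal A$ that minimizes
$$\Gamma_\alpha=\langle\ell_s(\hat v_{t,\alpha})\rangle .$$

The criterion $\Gamma_\alpha$ differs from the observable validation loss by a term free of $\alpha$. We set $\Gamma_\alpha=\infty$ if one of its MLEs does not exist.

A model is *correct* if it contains $\mathcal O$. Let $d_*$ be the smallest size of a correct model in $\mathcal A$. CCV is *consistent* if, with probability tending to one, $\hat\alpha$ is correct and has size $d_*$. The list need not contain $\mathcal O$.

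### 2.3 Conditions

Let $d$ and $q$ be deterministic integers, possibly diverging, with $d_0<d\le q\le p$. The first will bound $d_*$, and the second determines where the path stops. Call $\alpha$ *admissible* if $|\alpha\cup\mathcal O|\le q$. Put $L=\log(pr)$, fix $0<\epsilon_0\le1$, and let
$$\mathcal N=\{(A,v):\ \mathcal O\subset A,\ |A|\le q,\ v\in\mathbb R^A,\ \|v\|\le\epsilon_0\}.$$

**Condition 1.** (Information Condition) For some constant $\kappa\ge2$, with probability tending to one, the eigenvalues of $H(v)_A$ lie in $[2/\kappa,\kappa/2]$ for all $(A,v)\in\mathcal N$.

The lower bound is the Invertibility Condition of Feng and Yu, read uniformly in $A$ and $v$.

**Condition 2.** (Design Matrix Condition)
$$\delta:=\max_{\text{splits}}\ \sup_{(A,v)\in\mathcal N}\|H_t(v)_A-H_s(v)_A\|=o_p(1/d).$$

For bounded $d$, this is their condition of the same name, again read uniformly.

**Condition 3.** (Continuity Condition) For every fixed $M$, we have $\|H(v)_A-H(0)_A\|=o_p(1/d)$ uniformly over $(A,v)\in\mathcal N$ with $|A|\le Md$ and $\|v\|\le Md\sqrt{L/n_c}$.

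This holds trivially in linear regression. If the third partial derivatives of $D$ are bounded on these sets, the norm is $O(d^{5/2}\sqrt{L/n_c})$, so $d^7L\ll n_c$ suffices. This covers every GLM with bounded $x_{ij}$ and $\theta_i$, and logistic regression with $\max_jn^{-1}\sum_i|x_{ij}|^3=O_p(1)$.

## 3 Two Sources of Inconsistency

Theorem 2 of Feng and Yu (2013) assumes a GLM Condition, which for random designs is an envelope bound on the derivatives of $b$. It also assumes the lower bound in Condition 1 and $\delta=o_p(1)$, with $q\asymp\sqrt{n\log p}$. Its remaining hypotheses are $p=O(\exp(n^a))$ for some $0<a<1$, and
$$\beta_*\gg\sqrt{\log p/n},\qquad 1\ll n_c\ll n,\qquad r\gg(n/n_c)^2. \tag{1}$$

Its proof treats the coefficients and the candidates as fixed. However, omitting a weak variable costs only about $\beta_*^2$, while a noise variable chosen from the data gains about $\log p/n$. The price $1/n_c$ should lie between these two quantities, and (1) does not ensure this.

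**Proposition 1.** *Let $y=X\beta+\varepsilon$, where all entries of $X$ and $\varepsilon$ are independent $N(0,1)$ and $\beta=(\beta_1,0,\dots,0)'$. Take $p=\lceil\exp(n^{0.1})\rceil$, $q=\lceil\sqrt{n\log p}\rceil$ and $r=n$. Let $\mathcal A$ be any part of the LASSO path that includes its first three active sets, counting the empty set. Suppose that either*

*(i) $\beta_1=n^{-0.4}$ and $n_c=\lceil n^{0.7}\rceil$, or*

*(ii) $\beta_1=1$ and $n_c=\lceil n^{0.95}\rceil$.*

*Then the hypotheses of Theorem 2 of Feng and Yu (2013) hold. With probability tending to one, $\mathcal O=\{1\}$ belongs to $\mathcal A$ and CCV does not select it.*

*Proof.* The singular values of a $k\times q$ standard Gaussian matrix with $k\ge q$ lie within $\sqrt q+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $x^2=4q\log p\asymp n^{0.65}\ll n_c$. A union bound gives
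$$\max_u\max_{|A|\le q}\|(H_u)_A-I\|=o_p(1), \tag{2}$$
where $u$ ranges over the full sample and the $2r$ subsamples. This verifies both matrix conditions. The envelope condition holds because $\ddot b$ is constant, and (1) is immediate.

Put $\mu=\sqrt{\log p/n}\sim n^{-0.45}$. Given $\varepsilon$, the coordinates of $g=X'\varepsilon/n$ are independent $N(0,\|\varepsilon\|^2/n^2)$. Hence $g_1=o_p(\mu)$ and $\max_{k\ne1}|g_k|=(\sqrt2+o_p(1))\mu$. Since $X'y/n=H\beta+g$ and $\beta_1\gg\mu$, (2) shows that variable 1 enters first with probability tending to one. The path then begins with $\emptyset,\{1\},\{1,j\}$ for some $j$.

(i) Given $X$ and the splits, $g_{u,1}\sim N(0,(H_u)_{11}/|u|)$. Thus $\langle g_{s,1}^2\rangle=O_p(1/n)$, and each event $g_{t,1}^2<n^{-0.75}$ has probability $o(1)$. By Markov's inequality, with probability tending to one this event occurs in at most half of the splits. For the model $\{1\}$ we have $\hat v_1=g_{t,1}/(H_t)_{11}$, so (2) gives
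$$\Gamma_{\{1\}}\ge\langle g_{t,1}^2\rangle/8-2\langle g_{s,1}^2\rangle\ge cn^{-0.75}$$
with probability tending to one. The empty model does better, because $\Gamma_\emptyset=\langle\ell_s(-\beta)\rangle=O_p(n^{-0.8})$.

(ii) Let $\lambda$ be the penalty level at which $j$ enters, and write the LASSO solution there as $\beta+v$ with $v\in\mathbb R^{\{1\}}$. The KKT conditions give $|(g-Hv)_k|\le\lambda$, with equality for $k=1,j$. The equality for $k=1$ gives $v_1=O_p(\lambda+\mu)$. By (2), $\max_{k\ne1}|(Hv)_k|=o_p(\lambda+\mu)$. Therefore both $\lambda$ and $|g_j|$ equal $(\sqrt2+o_p(1))\mu$.

Now condition on the data, which fixes $j$. For $k=1,j$, the variance of a mean sampled without replacement satisfies
$$E\{(g_{t,k}-g_k)^2\mid X,y\}\le H_{kk}\max_i\varepsilon_i^2/n_c=o_p(\mu^2).$$
Also $g_s-g=-(n_c/n_v)(g_t-g)$. For $\alpha=\{1\}$ and $\alpha=\{1,j\}$, the nonzero part of $\hat v_{t,\alpha}$ is $(H_t)_\alpha^{-1}(g_t)_\alpha$. Markov's inequality and (2) then give $\Gamma_\alpha=-\|g_\alpha\|^2/2+o_p(\mu^2)$. Hence
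$$\Gamma_{\{1,j\}}-\Gamma_{\{1\}}=-(1+o_p(1))\mu^2. \qquad\square$$

If $\mathcal A$ consists of exactly these three models, the Candidate Set Condition of Feng and Yu (2019) reduces to $n_c\ll n$. Their matrix conditions use a smaller $q$ and follow from (2). Both examples therefore refute the journal version as well.

## 4 Consistency of CCV

**Theorem 1.** *Assume Conditions 1–3, $r\ge(n/n_c)\log n$, and*
$$d^3L\ll\min(n_c,\ n/n_c), \tag{3}$$
$$n_c\beta_*^2\gg d. \tag{4}$$
*With probability tending to one, the following hold uniformly over admissible $\alpha$:*

*(a) $2n_c\Gamma_\alpha\le|\alpha|+o(1)$ if $\alpha$ is correct and $|\alpha|\le d$;*

*(b) $2n_c\Gamma_\alpha\ge\min(|\alpha|,d)-o(1)$ if $\alpha\ne\emptyset$;*

*(c) $2n_c\Gamma_\alpha\ge d-o(1)$ if $\alpha$ is incorrect.*

*Consequently, CCV is consistent for every data-dependent list of admissible models with $P(d_*<d)\to1$.*

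The penalty plays no role, so LASSO, SCAD and MCP are covered together. Neither (3) nor (4) can be deleted: with $d=2$, Proposition 1(i) violates only (4), and Proposition 1(ii) violates only (3).

The first lemma concerns a single split. It says that a large construction score forces a large validation loss, whether or not the model is correct and however far its MLE is from $\beta$.

**Lemma 1.** *Fix a split and a model $\alpha$. Let $A=\alpha\cup\mathcal O$, and let $|\cdot|$ be an inner-product norm on $\mathbb R^A$. Suppose that, for some $\tau\ge1$ and $\rho>0$,*
$$|e|^2/\tau\le e'H_u(v)e\le\tau|e|^2\qquad(u\in\{t,s\};\ e,v\in\mathbb R^A;\ |v|\le\rho).$$
*Define*
$$z=\max_{e\in\mathbb R^\alpha,\,|e|\le1}g_t'e,\qquad w=\max_{e\in\mathbb R^A,\,|e|\le1}g_s'e .$$

*(i) If $\hat v=\hat v_{t,\alpha}$ exists and $w\le\rho/(2\tau)$, then $\xi=|\hat v|\wedge\rho$ satisfies*
$$\xi\ge(z\wedge\rho)/\tau,\qquad \ell_s(\hat v)\ge\xi^2/(2\tau)-w\xi .$$

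*(ii) If $\alpha$ is correct and $z<\rho/(2\tau)$, then $\hat v$ exists and $\ell_s(\hat v)\le\tau^3z^2/2+\tau wz$.*

The second lemma controls the scores. For each admissible $\alpha$ with $1\le|\alpha|\le d$, choose a basis of $\mathbb R^\alpha$ that is orthonormal for $H(0)$ and depends only on $X$. Let $\mathcal E$ be the union of these bases, so that $|\mathcal E|\le dp^d\le\exp(2dL)$. Put $Z_{t,e}=\sqrt{n_c}\,g_t'e$.

**Lemma 2.** *Under the assumptions of Theorem 1, there is a constant $C_0$ such that, with $T=C_0dL$ and probability tending to one,*
$$\|g_s\|_\infty^2\le CL/n,\qquad Z_{t,e}^2\le T,\qquad \langle Z_{t,e}^2\rangle=1+o(1/d),\qquad \langle Z_{t,e}^2\wedge1\rangle\ge c,$$
*uniformly over the splits and $e\in\mathcal E$.*

*Proof of Theorem 1.* We work on an event of probability tending to one on which the bounds in Conditions 1–3 and Lemma 2 hold with deterministic error terms. Since $H$ is a convex combination of $H_t$ and $H_s$, both are within $\delta$ of $H$ on $\mathcal N$. Their eigenvalues there lie in $[1/\kappa,\kappa]$. In particular $q\le n_c$, because $H_t$ has rank at most $n_c$.

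Fix an admissible $\alpha$ and let $A=\alpha\cup\mathcal O$. In proving lower bounds we may assume that all its MLEs exist. Put $S^2=\langle\xi^2\rangle$ and $\bar w^2=\langle w^2\rangle$. When Lemma 1(i) applies to every split, averaging gives
$$\Gamma_\alpha\ge S^2/(2\tau)-\bar wS,\qquad S^2\ge\langle z^2\wedge\rho^2\rangle/\tau^2. \tag{5}$$

*Step 1: large models.* Suppose $|A|>Md$, where $M\ge2$, so that $|\alpha|\ge|A|/2$. Use the Euclidean norm, with $\tau=\kappa$ and $\rho=\epsilon_0$. Then $w^2\le C|A|L/n\le Cn_cL/n\to0$, so (5) applies.

Let $e_j\in\mathcal E$ be the basis vector of $\mathbb R^{\{j\}}$. Then $z^2=n_c^{-1}\sum_{j\in\alpha}H(0)_{jj}Z_{t,e_j}^2$. Since $|\alpha|\le n_c$,
$$z^2\wedge\epsilon_0^2\ \ge\ \frac{\epsilon_0^2}{\kappa n_c}\sum_{j\in\alpha}(Z_{t,e_j}^2\wedge1).$$
Lemma 2 now gives $S^2\ge c|A|/n_c$, and hence $\bar w=o(S)$. By (5), $2n_c\Gamma_\alpha\ge cMd$ with $c$ independent of $M$. Fix $M$ with $cM\ge1$. This proves (b) and (c) for large models.

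*Step 2: small models.* Suppose $|A|\le Md$. Use the norm $|v|^2=v'H(0)v$ and the radius $\rho=3\sqrt{dT/n_c}$, which tends to zero by (3). By Conditions 1–3, we may take $\tau=1+o(1/d)$. By Lemma 2 and (3),
$$w^2\le CdL/n=o\{1/(d^2n_c)\}. \tag{6}$$
Thus $w=o(\rho)$, and (5) applies. If $|\alpha|\le d$, then $n_cz^2$ is the sum of $Z_{t,e}^2$ over the basis of $\mathbb R^\alpha$. In that case
$$z\le\rho/3,\qquad n_c\langle z^2\rangle=|\alpha|+o(1). \tag{7}$$
Averaging Lemma 1(ii) and using (6), (7) and the Cauchy–Schwarz inequality proves (a).

For the lower bounds, suppose that $n_cS^2\ge k-o(1)$ for some $1\le k\le d$. Then $\bar w=o(S/d)$ by (6), and (5) gives
$$2n_c\Gamma_\alpha\ge\{1-o(1/d)\}\,n_cS^2\ge k-o(1).$$
For (b), take $k=\min(|\alpha|,d)$. The quantity $z$ increases with the model, so (7) for a $k$-element subset of $\alpha$, together with (5), gives the required bound on $S$.

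For (c), take $k=d$. An incorrect model has $\hat v_j=-\beta_j$ for some $j\in\mathcal O$. Hence, by (4), $\xi^2\ge\min(\beta_*^2/\kappa,\rho^2)\ge d/n_c$ in every split.

Finally, suppose $d_*<d$. A correct candidate of size $d_*$ has $2n_c\Gamma_\alpha\le d_*+o(1)$ by (a). Every other candidate has $2n_c\Gamma_\alpha\ge d_*+1-o(1)$ by (b) or (c). These bounds hold for all admissible models at once, so the list may depend on the data. $\square$

For Gaussian responses, the same proof needs fewer assumptions.

**Proposition 2.** *In Gaussian linear regression, Theorem 1 holds with $L=\log p$ and without the upper eigenvalue bound in Condition 1. In particular, suppose that the hypotheses of Theorem 2 of Feng and Yu (2013) hold, the candidates are admissible, and $d_*$ is bounded. Then CCV is consistent whenever*
$$\beta_*^{-2}\ll n_c\ll n/\log p. \tag{8}$$

The original beta-min condition says that the left end of (8) is of smaller order than the right end. What the original theorem omits is that $n_c$ must be chosen between them.

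## 5 Discussion

We have proved a corrected theorem, since the stated one is false. It retains canonical-link GLMs, fixed and random designs, arbitrary penalties, $p$ exponential in a power of $n$, and an optimal model that may differ from the true one. It places no restriction on the number of candidates.

The lower bound on $r$ is also weaker than the original one. With the original $q$ we have $\min(p,n_c)\ge q\ge c\sqrt n$. Then $d^3L\ll n/n_c$ implies both $d^3L\ll n_c$ and $(n/n_c)\log n\ll(n/n_c)^2$.

Beyond (8), our hypotheses are more restrictive than the original ones in three respects, which we do not claim to be necessary.

1. We require $|\alpha\cup\mathcal O|\le q$ instead of $|\alpha|\le q$. Stopping the path at size $q/2$ suffices when $d_0\le q/2$.
2. When $d_*$ diverges, the conditions carry powers of $d$, which we have not optimized.
3. Outside linear regression, $\log r$ enters (3), and the upper eigenvalue bound and Condition 3 replace the original GLM Condition. We do not claim that they follow from it.

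Randomness of the splits is used only to ensure that no observation lies in more than $4rn_c/n$ construction sets. The proof therefore also covers construction sets that partition the sample, as in the reversed $K$-fold scheme examined numerically by Yu and Feng (2014).

## 6 Appendix

### 6.1 Proof of Lemma 1

Taylor's formula gives
$$|v|^2/(2\tau)\le D_u(v)\le\tau|v|^2/2\qquad(v\in\mathbb R^A,\ |v|\le\rho). \tag{9}$$
The likelihood equations read
$$g_t'e=e'\bar H\hat v\quad(e\in\mathbb R^\alpha),\qquad \bar H=\int_0^1H_t(x\hat v)\,dx. \tag{10}$$

(i) If $|\hat v|\le\rho$, then (10) and the Cauchy–Schwarz inequality give $z\le\tau|\hat v|$, and (9) gives the bound on $\ell_s(\hat v)$.

If $|\hat v|>\rho$, then $\xi=\rho$. The point $v^\circ=\rho\hat v/|\hat v|$ satisfies
$$\ell_s(v^\circ)\ge\rho^2/(2\tau)-w\rho\ge0=\ell_s(0).$$
Convexity along the ray gives $\ell_s(\hat v)\ge\ell_s(v^\circ)$.

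(ii) By (9), $\ell_t>0=\ell_t(0)$ on the sphere $|v|=\rho$ in $\mathbb R^\alpha$. By convexity, $\ell_t$ attains its minimum over $\mathbb R^\alpha$, and does so only inside this sphere. Taking $e=\hat v$ in (10) gives $|\hat v|\le\tau z$. Now apply the upper bound in (9). $\square$

### 6.2 Proof of Lemma 2

The number of construction sets containing a given observation is binomial with mean $\nu=rn_c/n\ge\log n$. It exceeds $\Delta=4\nu$ with probability at most $\exp(-2\nu)\le n^{-2}$. We may therefore condition on $X$ and the splits, and assume that no such count exceeds $\Delta$. We may also assume that $\delta=o(1/d)$ and that the eigenvalues of $H$, $H_t$ and $H_s$ on $\mathcal N$ lie in $[1/\kappa,\kappa]$.

*One split.* The form of the density gives
$$E\exp(|u|\,g_u'v)=\exp\{|u|D_u(v)\}.$$
Let $e$ have admissible support and $\|e\|^2\le\kappa$, as is true of the coordinate vectors and of all $e\in\mathcal E$. For $Z=\sqrt{|u|}\,g_u'e$, the identity gives $E\exp(\lambda Z)\le\exp(C\lambda^2)$ when $|\lambda|\le c\sqrt{|u|}$. Consequently,
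$$EZ^4\le C,\qquad P(Z^2>x)\le2\exp(-cx)\quad(0\le x\le|u|). \tag{11}$$
By (3), $T\le n_c$ for large $n$. Union bounds over the $rp$ validation coordinates and the $r|\mathcal E|\le\exp(3dL)$ construction scores prove the first two assertions.

Next, $Z=Z_{t,e}$ has $EZ^2=e'H_t(0)e=1+o(1/d)$. Moreover,
$$0\le EZ^2-E(Z^2\wedge T)\le EZ^4/T,\qquad (EZ^2)^2\le E(Z^2\wedge1)\,E(Z^2+Z^4).$$
The second bound is the Cauchy–Schwarz inequality applied to $Z^2=(|Z|\wedge1)(|Z|\vee Z^2)$. Since $L\to\infty$, it follows that
$$E(Z^2\wedge T)=1+o(1/d),\qquad E(Z^2\wedge1)\ge c. \tag{12}$$

*Averaging over splits.* Let $f_1,\dots,f_r\ge0$ be functions of the responses, with each $y_i$ an argument of at most $\Delta$ of them. Finner's inequality states that
$$E\prod_{k=1}^rf_k^{1/\Delta}\le\prod_{k=1}^r(Ef_k)^{1/\Delta}. \tag{13}$$
To prove it, integrate over $y_1$ and apply Hölder's inequality to the at most $\Delta$ factors involving $y_1$. This replaces each $f_k$ by its expectation over $y_1$. Repeat for $y_2,\dots,y_n$.

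Let $W$ be either $Z_{t,e}^2\wedge T$ or $Z_{t,e}^2\wedge1$. By (11), $P(W>x)\le2\exp(-cx)$ for all $x\ge0$. The inequality $\exp(x)\le1+x+x^2\exp|x|$ then gives $E\exp\{\lambda(W-EW)\}\le\exp(C\lambda^2)$ for $|\lambda|\le c$. Apply (13) to these exponentials, one for each split. With $N=r/\Delta=n/(4n_c)$, we obtain
$$E\exp\{\lambda N\langle W-EW\rangle\}\le\exp(CN\lambda^2).$$
Hence
$$P(|\langle W-EW\rangle|>x)\le2\exp(-cNx^2)\qquad(0\le x\le1).$$

Take $x=C\sqrt{dL/N}$ with $C$ large. By (3), $x=o(1/d)$. A union bound over $\mathcal E$ and (12) prove the last two assertions, since the second assertion shows that truncation at $T$ changes nothing. $\square$

### 6.3 Proof of Proposition 2

The Hessians are constant. For every admissible $\alpha$, Lemma 1 therefore applies with $|v|^2=v'Hv$, $\tau=1+o(1/d)$ and arbitrarily large $\rho$. Its restrictions on $z$ and $w$ disappear, and only the lower eigenvalue bound is used.

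Condition on $X$ and the splits as in Section 6.2, omitting the upper eigenvalue bound. Since $g_u\sim N(0,H_u/|u|)$, the quantity $n_cz^2$ is within a factor $\tau$ of a $\chi^2_{|\alpha|}$ variable that depends only on the responses in $t$. Likewise, $n_vw^2$ is within a factor $\tau$ of a $\chi^2_{|A|}$ variable.

For $|\lambda|\le1/4$ we have $E\exp\{\lambda(\chi_k^2-k)\}\le\exp(2k\lambda^2)$. Thus (13) gives
$$P(|\langle\chi_k^2\rangle-k|>kx)\le2\exp(-Nkx^2/8)\qquad(0\le x\le1).$$
Take $x=4\sqrt{\log p/N}$ and sum over the at most $p^k$ models of each size $k\ge1$. For a single split, the same moment bound and a union bound give $E\max_{A\neq\emptyset}(n_vw^2/|A|)\le C\log p$. Applying Markov's inequality to the average of these maxima, we conclude that, uniformly in $\alpha$,
$$n_c\langle z^2\rangle=\{1+o_p(1/d)\}|\alpha|,\qquad \bar w^2=O_p(|A|\log p/n).$$
With no truncation at $\rho$, these are the only score estimates needed in Steps 1 and 2. This proves the first statement.

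For the second, take a constant $d>d_*$. We have $n_c\ge q\gg\log p$, so (8) gives (3) and (4). Finally, $rn_c/n\gg n/n_c\gg\log p\ge\log q\ge c\log n$. $\square$
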